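# The Value of Stochastic Adaptive Linear Quadratic Differential Games With an Informed Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who does not know the dynamics of a game must learn them from data that the opponent helps to produce. We study this conflict in zero-sum linear-quadratic stochastic differential games with long-run average payoff. The minimizer sees only the state and knows only a compact set containing the state and input matrices. The maximizer knows these matrices and may use inputs of any size. We assume nondegenerate noise, positive definite weights, and solvability with a margin of a noise-free disturbance attenuation problem on the convex hull of the model set. The minimizer's strategies are required to be uniformly stabilizing on this hull. Under these conditions, we determine exactly which model-dependent payoff levels the minimizer can guarantee to arbitrary accuracy. The criterion consists of one Riccati inequality for each mixture of models. It follows that the game has a value for every prior, given by a concave envelope of Aumann–Maschler type. We also show that private excitation is worth exactly as much to the minimizer as knowledge of his own input matrix.

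## I. INTRODUCTION

In many engineering and economic systems, a decision maker faces both an uncertain model and a rival. The two difficulties interact, because the rival can act so that one system looks like another.

When the parameters are known, zero-sum linear-quadratic (LQ) games are solved by Riccati equations [2]. When they are unknown but there is no opponent, weighted least squares with diminishing excitation attains the known-parameter average cost [3].

Liu and Guo [1] carried this method over to zero-sum games and constructed adaptive strategies whose payoff is the known-parameter value. Their estimator uses the inputs of both players, so each player needs the other's input or a shared estimate. They ask what happens when information is asymmetric. Later work includes regret bounds for zero-sum LQ games under persistent excitation [4], and convergence in nonzero-sum LQ games when every player follows a prescribed state-based learning rule [5]. In finite Markov games, the value can be learned without seeing the opponent's actions if the rewards are seen [6]. In an LQ game, however, hiding the opponent's input also hides the payoff.

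Two other theories are close to this problem. Minimax adaptive control [7], [8] seeks a common disturbance gain for a set of models, and has exact solutions for special classes [9]. For repeated games with one informed player, Aumann and Maschler [10] proved that the value is the concave envelope of the value of a nonrevealing game, and Blackwell's approachability theorem [11] supplies an optimal strategy. For differential games with asymmetric information, [12] and [13] characterize finite-horizon values by Hamilton–Jacobi equations. To our knowledge, none of these works determines what a state-observing player can guarantee in an unknown stochastic LQ game.

In this paper, we answer this question under Assumptions A1) and A2) below, for strategies that are stabilizing in the sense of Definition 1. Firstly, we assign to each distribution $p$ on the models a number $U(p)$, defined by a Riccati inequality. A payoff level $g(\theta)$ can be guaranteed in all models $\theta$ at once, to arbitrary accuracy, if and only if $\int g\,dp\ge U(p)$ for all $p$. Secondly, private excitation removes exactly those conditions in which the player's own input matrix varies under $p$. Thirdly, for every prior, the value is the concave envelope of $U$. As a consequence, the known-parameter value can be out of reach even against an arbitrarily weak opponent. On a convex model set, by contrast, ignorance does not raise the worst-case payoff.

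We borrow splitting from [10] and the exponential-weights form of approachability from [11], [14]. Moving the unknown matrices from the dynamics into the payoff follows [8], where averages of two models also appear. The main difficulties here are that the payoff is unobserved and that the opponent can make the state grow faster than the weights adapt. We handle the first by observable upper bounds on the payoff. We handle the second by superposing a safe controller on an extremal of the averaged game.

Section II formulates the problem, describes the strategy and states the results. Section III proves the theorems, and Section IV concludes. Auxiliary results are proved in the Appendix.

## II. PROBLEM FORMULATION AND MAIN RESULTS

### A. Problem Formulation

The game of [1] has drift $Ax+B_1u_1+B_2u_2$ and running payoff $x^{\mathsf T}Qx+u_1^{\mathsf T}R_1u_1-u_2^{\mathsf T}R_2u_2$, with $R_2>0$. The drifts available to Player 2, and their least costs, depend only on $S=B_2R_2^{-1}B_2^{\mathsf T}\ge0$. We therefore write the game as
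$$dx=(Ax+Bu+S^{1/2}v)\,dt+D\,dw,\qquad x(0)=x_0,\tag{1}$$
$$J=\limsup_{T\to\infty}\frac1T\int_0^T\ell\,dt,\qquad \ell=\varphi^{\mathsf T}\Lambda\varphi-|v|^2.\tag{2}$$
Here $x,v\in\mathbb R^n$, $u\in\mathbb R^m$, $\varphi=(x,u)$, $\Lambda=\operatorname{diag}(Q,R)$, and $w$ is a standard Wiener process in $\mathbb R^n$. Player 1 chooses $u$ and minimizes. Player 2 chooses $v$ and maximizes.

Player 2 knows the *model* $\theta=(A,B,S)$. Player 1 knows $Q,R,D,x_0$ and a set $\Theta$ containing $\theta$. Its convex hull is denoted by $\operatorname{co}\Theta$. For matrices, we use the Frobenius norm and inner product.

A *strategy* of Player 1 is a progressively measurable functional $u(t)=\sigma(t,x,\rho)$ of the state path and a random seed $\rho$. We require $|u(t)|\le b_T(\rho)+C_T\max_{t'\le t}|x(t')|$ for $t\le T$, where $Eb_T^2<\infty$. A *play* is a weak solution of (1) on $[0,\infty)$ in which $u$ follows $\sigma$, the seed is $\mathscr F_0$-measurable, and $v$ is progressively measurable and locally square integrable. We consider two information structures.

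I1) *Visible input.* There is no further restriction on $v$. In particular, $v(t)$ may depend on $u(t)$.

I2) *Private excitation.* The input $v$ is a nonanticipative functional of $x$ and of a second $\mathscr F_0$-measurable seed, independent of $\rho$.

*Definition 1:* A strategy is *admissible* if there are $\epsilon_0,c>0$ such that every play in every model of $\operatorname{co}\Theta$ satisfies
$$E\sup_{T\ge0}\Big\{\int_0^T(\ell+\epsilon_0|\varphi|^2)\,dt-cT\Big\}\le c.\tag{3}$$

*Remark 1:* By (3), $\int_0^T|\varphi|^2dt=O(T+\int_0^T|v|^2dt)$ a.s. Thus the system is stable in the sense of [1] against every input of finite average power. Player 2 can destabilize it only by making his own average payoff unbounded below.

*Definition 2:* A function $g$ on $\Theta$ is *securable* if, for each $\delta>0$, some admissible strategy gives $J\le g(\theta)+\delta$ a.s. in every play of every model $\theta\in\Theta$.

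Let $f$ denote a possible drift and put $z=(x,u,f)$. For $s\ge0$, define
$$q^s_\theta(z)=\varphi^{\mathsf T}(\Lambda+sI)\varphi-\sup_\xi\big\{2\xi^{\mathsf T}(f-Ax-Bu)-\xi^{\mathsf T}(S+sI)\xi\big\}.\tag{4}$$
The supremum is the least $|v|^2$ with $f=Ax+Bu+(S+sI)^{1/2}v$, and is $+\infty$ if there is no such $v$. Hence $\ell+s|\varphi|^2\le q_\theta^s(z)$ along a play with drift $f$.

The function (4) is concave in $\theta$ and jointly upper semicontinuous. For $s>0$ it is a quadratic form, which we identify with its matrix. For $0<s<s'$, the form $q^{s'}_\theta-q^s_\theta$ is positive definite, uniformly on compact sets of models.

We make the following assumptions.

A1) $\Theta$ is compact, $Q>0$, $R>0$, and $D$ is nonsingular.

A2) There are $s_0,c_0,h_0>0$ and a seed-free strategy $\kappa$, constant on each $[jh_0,(j+1)h_0)$ and depending there only on the states at $0,h_0,\dots,jh_0$, such that
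$$\int_0^Tq_\theta^{s_0}(y,\kappa(y),\dot y)\,dt\le c_0(1+T)\tag{5}$$
for all $\theta\in\operatorname{co}\Theta$, all $T\ge0$, and all paths with $y(0)=0$ and $\dot y\in L^2_{\rm loc}$.

Assumption A2) says that the noise-free adaptive $H^\infty$ problem is solvable with a margin. The controller $\kappa$ may be nonlinear, and its performance under noise may be poor. It does not enter our formulas for the value.

*Proposition 1:* Under A1), each of the following implies A2).

(1) Some $K$ and $P>0$ satisfy $(A+BK)^{\mathsf T}P+P(A+BK)+PSP+Q+K^{\mathsf T}RK<0$ on $\Theta$.

(2) All pairs $(A,B)$ in $\operatorname{co}\Theta$ are stabilizable, and $\max_\Theta\|S\|$ is below a positive constant depending only on these pairs and on $\Lambda$.

Case (2) does not require a common stabilizing gain. For the known-parameter games, put
$$H^s_\theta(P)=A^{\mathsf T}P+PA+Q+sI+P\big(S+sI-B(R+sI)^{-1}B^{\mathsf T}\big)P.$$

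*Lemma 1:* Assume A1) and A2). For $0\le s<s_0$ and $\theta\in\operatorname{co}\Theta$, the solution of $\dot\Pi=H_\theta^s(\Pi)$, $\Pi(0)=0$, exists for all time and increases to a matrix $P^s_\theta>0$. This matrix is the stabilizing solution of $H^s_\theta(P)=0$, and it is continuous in $(s,\theta)$.

We write $P_\theta=P^0_\theta$. The known-parameter value is $V(\theta)=\operatorname{tr}(D^{\mathsf T}P_\theta D)$.

### B. Disguises

For a probability measure $p$ on $\Theta$, let $\bar\theta=(\bar A,\bar B,\bar S)$ be its mean. Put $q_p^s=\int q_\theta^s\,dp$ and $\operatorname{var}(p)=\int\|B-\bar B\|^2dp$.

*Definition 3:* A triple $(p,P,F)$, with $P$ symmetric and $F\in\mathbb R^{n\times(n+m)}$, is an *$s$-disguise* if
$$P\le P^s_{\bar\theta},\qquad q_p^s(\varphi,F\varphi)+2x^{\mathsf T}PF\varphi\ge0\quad\text{for all }\varphi.\tag{6}$$
A *disguise* is a $0$-disguise. With $\sup\emptyset=-\infty$, define
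$$U_1(p)=\sup\{\operatorname{tr}(D^{\mathsf T}PD):(p,P,F)\text{ is a disguise}\}.$$
Set $U_2(p)=U_1(p)$ if $\operatorname{var}(p)=0$, and $U_2(p)=-\infty$ otherwise.

In a disguise, Player 2 produces the same drift $F\varphi$ in $p$-almost every model, so the state reveals nothing about which of them is true. For a point mass, $U_1(\delta_\theta)=U_2(\delta_\theta)=V(\theta)$, attained with $F=[A+SP_\theta,B]$.

*Remark 2:* If $\operatorname{var}(p)=0$, we may take the last $m$ columns of $F$ equal to $B$. Indeed, put $K=-R^{-1}B^{\mathsf T}P$ and replace $F\varphi$ by $F(x,Kx)+B(u-Kx)$. The new form in (6) is minimized at $u=Kx$, where it equals the old one. We call the result a *state disguise*.

*Remark 3:* The number $U_1(p)$ can often be computed from one Riccati flow. Suppose that $S>0$ on $\Theta$ and that $\max_fq_p^0(0,u,f)$ is positive definite in $u$. Define the Riccati operator $H_p$ by $x^{\mathsf T}H_p(P)x=\min_u\max_f\{q_p^0(z)+2x^{\mathsf T}Pf\}$. Then (6) holds for some $F$ exactly when $P\le P_{\bar\theta}$ and $H_p(P)\ge0$. Since $H_p(P_{\bar\theta})\le0$, the solution of $\dot\Pi=H_p(\Pi)$ from $P_{\bar\theta}$ decreases and dominates every such $P$. Hence $U_1(p)$ is the limit of $\operatorname{tr}(D^{\mathsf T}\Pi D)$, and equals $-\infty$ if $\Pi$ is unbounded.

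### C. The Adaptive Strategy

Fix a target $g$ and an accuracy $\delta$. The strategy uses finitely many models $\theta_i\in\Theta$ and positive constants $s,\epsilon,h,L,C_1,M,N,\alpha$, all chosen in Section III. Both $h_0$ and $L$ are multiples of $h$. A *grid path* is a function $(x,u,\dot x)$ in which $x$ is continuous and, on each $[jh,(j+1)h)$, $x$ is affine and $u$ is constant.

Time is divided into episodes. Each starts with $|x|\le M$ and a probability vector $p=(p_i)$. The clock is reset at the start of each stage.

1\) *Feedback stage.* For certain $p$, apply $u=Kx$, with $K$ depending on $p$, until the first time $\tau_1$ at which
$$\tau_1+\int_0^{\tau_1}|x|^2dt+|x(\tau_1)|^2=N.\tag{7}$$
Form the regularized least squares quantities
$$\Sigma=\sqrt N I+\int_0^{\tau_1}xx^{\mathsf T}dt,\qquad \hat G=\Big(\int_0^{\tau_1}dx\,x^{\mathsf T}\Big)\Sigma^{-1}.$$
The stochastic integral is taken in its pathwise version [17]. Put $Z(G)=[I;K;G]\,\Sigma\,[I;K;G]^{\mathsf T}$, where semicolons denote stacking, and $Z_1=Z(\hat G)$. If this stage is omitted, put $\tau_1=0$ and $Z_1=0$.

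2\) *Guarded stage.* Let $a$ be the current state. Select a reference grid path $z^r=(x^r,u^r,\dot x^r)$ with $x^r(0)=a$ that vanishes after time $L$. Apply
$$u=u^r+\kappa(x-x^r)\tag{8}$$
until the first grid time $\tau_2\ge L$ at which $|x|\le M$. Let $\hat x$ be the piecewise affine interpolant of $x$ on the grid. Put $\hat z=(\hat x,u,d\hat x/dt)$ and $Z_2=\int_0^{\tau_2}\hat z\hat z^{\mathsf T}dt$.

3\) *Update.* With $Z=Z_1+Z_2$ and $e=\operatorname{tr}Z$, define
$$Y_\theta=\langle q^s_\theta,Z\rangle-7\epsilon e+C_1(\sqrt N+\tau_2),\qquad y_i=Y_{\theta_i}-(g(\theta_i)+3\delta)(\tau_1+\tau_2).\tag{9}$$
In each episode, $p_i$ is proportional to $\exp(\alpha\sum y_i)$, the sum being over the completed episodes.

### D. The Main Results

*Theorem 1:* Assume A1) and A2). Under I1), a continuous function $g$ on $\Theta$ is securable if and only if
$$\int g\,dp\ge U_1(p)\quad\text{for every probability measure }p\text{ on }\Theta.\tag{10}$$
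In that case it is secured by seed-free strategies.

*Remark 4:* Against a seed-free strategy, Player 2 can compute $u$ from $x$. Hence (10) is also the exact criterion under I2) for strategies adapted to the state alone, which is the feedback pattern postulated in [1].

*Theorem 2:* Assume A1) and A2). Under I2), a continuous $g$ is securable if and only if $\int g\,dp\ge U_2(p)$ for every $p$. Equivalently, for each value of $B$, the restriction of $g$ to the models with that $B$ is securable.

For $j=1,2$, the upper semicontinuous concave envelope of $U_j$ is
$$\operatorname{Cav}U_j(\pi)=\inf\Big\{\int g\,d\pi:\ g\in C(\Theta),\ \int g\,dp\ge U_j(p)\text{ for all }p\Big\}.$$

*Theorem 3:* Assume A1) and A2). Let $\theta$ be drawn from any prior $\pi$ on $\Theta$ and told only to Player 2. Let the payoff be $EJ$, and let Player 1 use admissible strategies. Under I$j$), $j=1,2$, the game has the value $\operatorname{Cav}U_j(\pi)$. Player 2 has an optimal strategy that randomizes once and then uses a constant linear feedback.

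*Corollary 1:* Assume A1) and A2).

(1) If $\Theta$ is convex, every continuous convex $g\ge V$ is securable under either structure. In particular, the least securable constant is $\max_\Theta V$.

(2) If $S=0$ throughout $\Theta$, then $V$ is securable under either structure.

(3) Suppose that $\Theta$ contains a model $(A,B,S)$ with $S\ne0$, together with all $(A',B',S)$ near it. Then $V$ is not securable under I1).

*Example 1:* Private excitation need not restore $V$. Let $n=m=1$, $B=D=R=1$ and $Q=25$, and let $(A,S)$ be $(-16/3,16/9)$ or $(-9/4,9/16)$. Proposition 1(1) holds with $P=5$ and $K=-5$. The known-parameter values are $3$ and $4$.

In both models, Player 2's saddle feedback turns (1) into $dx=u\,dt+dw$, at costs $16x^2$ and $9x^2$ respectively. For equal weights, $F=[0,1]$ and $P=5/\sqrt2$ give a disguise: the form in (6) is $(Px+u)^2$, and $P\le P_{\bar\theta}$ because $H^0_{\bar\theta}(P)\ge0>H^0_{\bar\theta}(5)$. Thus the two values of any securable $g$ sum to at least $5\sqrt2>7$.

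## III. PROOF

Assumptions A1) and A2) are in force throughout. We use two standard consequences of Girsanov's theorem, conditionally on the seeds [16, Secs. 3.5 and 5.3]. An equation $dx=f(t,x)dt+Ddw$ with a nonanticipative drift of linear growth has a weak solution. Solutions whose drift is a.s. locally square integrable are unique in law.

The proofs of the next five lemmas are in the Appendix.

*Lemma 2:* The set of $(s,p,P,F)$ such that $0\le s\le s_0/2$, $(p,P,F)$ is an $s$-disguise and $\operatorname{tr}(D^{\mathsf T}PD)\ge0$ is compact, with the weak topology on $p$.

*Lemma 3:* Let Player 1 use an admissible strategy. Let $(p,P,F)$ be a disguise, and a state disguise in the case of I2). For $p$-almost every $\theta$, the feedback $v=(S^{1/2})^\dagger(F-[A,B])\varphi$ gives the same equation $dx=F\varphi\,dt+Ddw$. Along its solution, the corresponding payoffs $J_\theta$ satisfy
$$\int J_\theta\,p(d\theta)\ge\operatorname{tr}(D^{\mathsf T}PD)\quad\text{a.s.}$$

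Let $\mathcal H$ be the Hilbert space of paths $z=(x,u,\dot x)$ in $L^2(0,\infty)$, and let $\mathcal H_0$ be its subspace with $x(0)=0$. A quadratic form $q$ defines a bounded self-adjoint operator $\mathcal T_q$ on $\mathcal H_0$ by $\langle\mathcal T_qz,z\rangle=\int_0^\infty q(z)dt$.

*Lemma 4:* Let $0<s<s_0$. For each $p$, at least one of the following holds.

(a) There are an $s$-disguise $(p,P,F)$, a matrix $K$ and a stable matrix $G$ such that
$$q^s_p(z)+2x^{\mathsf T}Pf=q_p^s(0,u-Kx,f-Gx)\quad\text{for all }z.\tag{11}$$

(b) For some $t\in[0,1]$, the form $\tilde q=(1-t)q^s_{\bar\theta}+tq^s_p$ satisfies $\inf_{\|z\|=1}\|\mathcal T_{\tilde q}z\|=0$.

*Lemma 5:* Let $\epsilon,b>0$. Let $q$ be a quadratic form with $\|q\|\le b$ and $q(0,0,f)\le-|f|^2/b$. Let $dx=f\,dt+Ddw$ and $z=(x,u,f)$.

(1) On a feedback stage, with $\Xi=\int dw\,x^{\mathsf T}$ and $C=C(b,\epsilon,K,D)$,
$$\int q(z)dt\le\langle q,Z_1\rangle+\epsilon\operatorname{tr}Z_1+C\big(\sqrt N+\|\Xi\|^2/\sqrt N\big).$$

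(2) Let $h$ be sufficiently small, depending only on $b$ and $\epsilon$. On a grid interval where $u$ is constant and $w$ has oscillation $\omega$,
$$\int q(z)dt\le\int\big(q(\hat z)+\epsilon|\hat z|^2\big)dt+C\omega^2,$$
with $C=C(b,\epsilon,h,D)$. This holds pathwise for every square integrable $f$.

*Lemma 6:* Let $(X_j)$ be adapted to $(\mathscr G_j)$, with $E[X_j|\mathscr G_{j-1}]\le-1$ and $E[X_j^4|\mathscr G_{j-1}]\le b$. Then $E\sup_{k\ge0}\sum_{j\le k}X_j\le C(b)$.

### A. Proof of Theorem 1

Necessity follows from Lemma 3 and Fubini's theorem. For sufficiency, assume (10) and fix $\delta>0$. Point masses show that $g\ge V>0$.

*Step 1: Choice of parameters.* There is $s\in(0,s_0/2]$ such that every $s$-disguise satisfies
$$\operatorname{tr}(D^{\mathsf T}PD)\le\int g\,dp+\delta.\tag{12}$$
Otherwise, letting $s\to0$ in Lemma 2 would produce a disguise violating (10). Write $q_\theta=q_\theta^s$, and choose $\epsilon>0$ such that, on $\operatorname{co}\Theta$,
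$$q_\theta^{s/2}(z)+9\epsilon|z|^2\le q_\theta(z)\le q_\theta^{s_0}(z)-9\epsilon|z|^2.\tag{13}$$

Choose the $\theta_i$ so that every $\theta\in\Theta$ has an index $i$ with $\|q_\theta-q_{\theta_i}\|\le\epsilon$ and $|g(\theta)-g(\theta_i)|\le\delta$. Choose a finite set $\mathcal P$ of probability vectors, and a measurable rounding $p\mapsto p'\in\mathcal P$, with $\|q_p-q_{p'}\|\le\epsilon$ and $|\int g\,dp-\int g\,dp'|\le\delta$.

Apply Lemma 4 to each $p'\in\mathcal P$. In case (a), put $\tilde q=q_{p'}$ and use a feedback stage with the gain $K$ of (11). In case (b), put $P=0$ and omit the feedback stage. In both cases $q_{p'}\le\tilde q$, by concavity in $\theta$. We construct references satisfying
$$\int_0^\infty\big(\tilde q(z^r+\zeta)-\tilde q(\zeta)\big)dt\le a^{\mathsf T}Pa+\epsilon\big(\|z^r\|^2+\|\zeta\|^2\big)\quad\text{for all }\zeta\in\mathcal H_0.\tag{14}$$
We use the fact that any element of $\mathcal H$ can be approximated by compactly supported grid paths with the same initial state and mesh $h_0/2^j$.

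In case (a), let $z^*(t)=[I;K;G]e^{Gt}a$. By (11), the left side of (14), with $z^*$ in place of $z^r$, equals $a^{\mathsf T}Pa$. Approximate $z^*$ for each basis vector $a$ and extend linearly, so that $\|z^r-z^*\|\le\gamma|a|$. This changes the left side by at most $C\gamma(|a|^2+|a|\|\zeta\|)$. Also
$$|a|^2=-2\int_0^\infty (x^r)^{\mathsf T}\dot x^r\,dt\le\|z^r\|^2\le C|a|^2.$$
Hence (14) holds for small $\gamma$.

In case (b), choose a compactly supported grid path $z_0\in\mathcal H_0$ with $\|z_0\|=1$ and $\|\mathcal T_{\tilde q}z_0\|\le\epsilon/4$. Let $z_a$ be the grid path with $u=0$ that takes $a$ to $0$ in one step and stays there. Put $z^r=2\sqrt Nz_0+z_a$. Here $|a|\le M$, so for fixed $h$ and $M$ the left side of (14) is at most
$$(\epsilon\sqrt N+C)\|\zeta\|+\epsilon N+C\sqrt N\le\epsilon\|\zeta\|^2+2\epsilon N+C'\sqrt N.$$
Since $\|z^r\|^2=4N+O(\sqrt N)$, for large $N$ we have (14) and $N\le\|z^r\|^2\le9N$.

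As $\mathcal P$ is finite, we can use a common $h$ and $L$. We take $h$ small enough that Lemma 5 applies to all $q^{s/2}_\theta$, $\theta\in\operatorname{co}\Theta$. To each feedback stage and each grid interval, respectively, attach the *noise variable*
$$C\big(\sqrt N+\|\Xi\|^2/\sqrt N\big)-C_1\sqrt N,\qquad C\omega^2-C_1h,\tag{15}$$
with $C$ from Lemma 5. By (7), $\|\Xi\|^2$ has conditional mean at most $nN$. Choose $C_1$ so that both variables have conditional mean at most $-1$ for every $N\ge1$.

Next choose $M\ge|x_0|$ with $4(c_0+C_1)/M^2\le\epsilon$. The number $N>\max(1,M^2)$ is chosen after $M$. Until the end of Step 2, constants do not depend on $N$.

*Step 2: Estimates for one episode.* Each grid interval of the guarded stage after time $L$ starts with $|x|>M$, and so contributes at least $hM^2/4$ to $e$. Therefore
$$\tau_2\le L+4e/M^2,\qquad (c_0+C_1)\tau_2\le C+\epsilon e.\tag{16}$$

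Put $\zeta=\hat z-z^r$, and let $E_\zeta=\int_0^{\tau_2}|\zeta|^2dt$. Because $\kappa$ uses only samples, $\zeta=(y,\kappa(y),\dot y)$ with $y=\hat x-x^r$ and $y(0)=0$. By (5) and (13),
$$\int_0^{\tau_2}q_\theta(\zeta)dt\le c_0(1+\tau_2)-9\epsilon E_\zeta\qquad(\theta\in\operatorname{co}\Theta).\tag{17}$$
Now $q_\theta(\hat z)\le q_\theta(\zeta)+9\epsilon|\zeta|^2+C|z^r|^2$. Moreover, $\|z^r\|^2\le CN$ and $\langle q_\theta,Z_1\rangle\le C\operatorname{tr}\Sigma\le C'N$. With (16), this gives
$$Y_\theta\le C_2N-6\epsilon e\qquad(\theta\in\operatorname{co}\Theta).\tag{18}$$
Estimates (16)–(18) also hold for an episode cut off at an earlier grid time.

Now consider a completed episode. Extend $\zeta$ past $\tau_2$ with zero input and state $y(\tau_2)\exp(\tau_2-t)$. Since $|y(\tau_2)|^2\le E_\zeta$, the extension has $\|\zeta\|^2\le2E_\zeta$. The integrand in (14) vanishes after $L\le\tau_2$, and (17) holds for $\tilde q$ by averaging. Using also $\|z^r\|^2\le2e+2E_\zeta$, we obtain
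$$\langle q_{p'},Z_2\rangle\le\langle\tilde q,Z_2\rangle\le c_0(1+\tau_2)+a^{\mathsf T}Pa-\epsilon\|z^r\|^2+4\epsilon e.\tag{19}$$

In case (a), (11) gives $q_{p'}(x,Kx,\hat Gx)\le-2x^{\mathsf T}P\hat Gx$. By Itô's formula on the feedback stage,
$$\langle q_{p'},Z_1\rangle\le-2\int_0^{\tau_1}x^{\mathsf T}P\,dx\le CM^2-a^{\mathsf T}Pa+\tau_1\operatorname{tr}(D^{\mathsf T}PD).\tag{20}$$
The terms $a^{\mathsf T}Pa$ in (19) and (20) cancel, so a large state at the change of stage causes no loss. Combining (9), (12), (16), (19) and (20) with the rounding errors gives, in both cases,
$$\sum_ip_iy_i\le C+C_1\sqrt N-\delta\tau_1-\epsilon e-\epsilon\|z^r\|^2.$$
We have $\tau_1+e+\|z^r\|^2\ge N$, by (7) in case (a) and by construction in case (b). Hence we can fix $N$ so large that
$$\sum_ip_iy_i\le-1.\tag{21}$$

*Step 3: The cumulative scores are bounded above.* By (9), (16) and (18), there is $C_3$ such that
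$$-C_3(1+e)\le y_i\le C_3-6\epsilon e.\tag{22}$$
Thus, in each episode, either all $y_i\le0$, or all $|y_i|\le b$ for a fixed $b\ge1$. Take $\alpha=b^{-2}$. In the second case, (21) gives
$$\sum_ip_i\exp(\alpha y_i)\le1-\alpha+\alpha^2b^2=1,$$
and in the first case the same bound is immediate. Therefore $\sum_i\exp(\alpha\sum y_i)$ never increases. Every cumulative score $\sum y_i$ stays below a deterministic constant.

*Step 4: From scores to payoffs.* Let $\theta\in\operatorname{co}\Theta$ be the true model. By Lemma 5 and (13), each episode satisfies
$$\int\Big(\ell+\frac s4|\varphi|^2\Big)dt\le Y_\theta-\epsilon e+(\text{the sum of its noise variables}).\tag{23}$$
The variables (15) have bounded conditional fourth moments, by the Burkholder–Davis–Gundy inequality. Apply Lemma 6 to each of the two sequences, padding a finite sequence with $-1$. All accumulated sums of noise variables are then bounded by one random variable $X^*$, whose mean is bounded uniformly over models and plays.

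Fix $T$ and consider the episode in progress, which may never end. If it is in its feedback stage, it has contributed at most $CN$. Otherwise, set $v=0$ from $T$ to the next grid time and cut the episode there. This adds a nonnegative amount to the left side of (23) and leaves the noise variables unchanged. The pathwise bounds (18) and (23) show that the episode contributes at most $C_2N$ plus its noise variables.

Completed episodes last at least $h$. Hence (18) and (23) give (3), so the strategy is admissible. Its growth bound follows from that of $\kappa$ and the boundedness of the references.

If $\theta\in\Theta$ and $\theta_i$ is its approximating model, then $Y_\theta-\epsilon e\le Y_{\theta_i}$. Summing (23) and using Step 3, we get
$$\int_0^T\ell\,dt\le(g(\theta)+4\delta)T+C+X^*\quad\text{for all }T.$$
Thus $J\le g(\theta)+4\delta$ a.s. Since $\delta$ is arbitrary, the theorem follows. ∎

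### B. Proof of Theorem 2

Necessity follows from Remark 2 and Lemma 3. The two formulations agree because $U_2$ involves only mixtures with a common $B$.

For sufficiency, we modify the preceding construction. By Lemma 2, there are $s,r>0$ such that (12) holds for all $s$-disguises with $\operatorname{var}(p)\le2r$. Let $\beta\ge1$ bound the diameter of the set of matrices $B$. Require in addition that the approximating model satisfy $\beta\|B-B_i\|\le r/2$. When $\operatorname{var}(p)\le2r$, use the previous episodes, with $\mathcal P$ chosen inside this compact set of vectors.

When $\operatorname{var}(p)>2r$, use a *test episode*. It has no feedback stage, and its reference is $z_a$. Divide its first grid interval into $k$ equal parts. On the $l$th part, add to (8) the excitation $d=\eta_l$, where the $\eta_l$ are fresh independent vectors, uniform on $\{-1,1\}^m$. Compute $Z$ with $u-d$ in place of $u$, so that (18) remains valid.

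Let $\hat B$ be the projection of $h^{-1}\int_0^hdx\,d^{\mathsf T}$ onto the ball of radius $\sqrt k$. Add to $y_i$ the term
$$\chi_i=\lambda\big(r-\langle B_i-\bar B,B_i-\hat B\rangle\big).$$
Whatever $\hat B$ is, $\sum_ip_i\chi_i=\lambda(r-\operatorname{var}(p))\le-\lambda r$. Hence (21) holds once $\lambda r\ge C_2N+1$. The terms $\chi_i$ are bounded, so (22) and Step 3 remain valid with new constants. It remains to show that $\chi_i$ does not bias the score of the true model downward.

Let $f^\circ=f-Bd$ and $\mathcal E=\min(k,\int_0^h|f^\circ|^2dt)$. Since $d$ is bounded and $q_\theta^{s/2}-q_\theta^{s/4}$ is uniformly positive definite, there is $\gamma>0$ with
$$\ell+\frac s4|\varphi|^2\le q^{s/4}_\theta(x,u,f)\le q_\theta^{s/2}(x,u-d,f)-\gamma|f^\circ|^2+C.$$
Thus (23) holds in a test episode with the extra term $C_4-\gamma\mathcal E$, where $C_4$ does not depend on $\lambda$ or $k$. Admissibility follows as before.

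Let $E'$ denote expectation given Player 2's seed, the state up to the start of the test, and the signs already used. We claim that
$$\|E'\hat B-B\|\le Ck^{-1/2}(1+E'\mathcal E),\tag{24}$$
with $C$ independent of $\lambda$ and $k$.

To prove this, let $f'$ be $f^\circ$ set to zero after its energy reaches $k$, and put
$$B'=\frac1h\int_0^h(Bd\,dt+f'dt+Ddw)\,d^{\mathsf T}.$$
Then $\|\hat B-B'\|\le2\sqrt k\,\mathbf 1_{\{\mathcal E=k\}}+\|B'\|^2/\sqrt k$ and $E'\|B'\|^2\le C(1+E'\mathcal E)$. So it suffices to prove (24) for $B'$.

By uniqueness in law, the unused signs are independent of the conditioning variables. Hence
$$E'B'-B=h^{-1}\sum_lE'[\psi_l\eta_l^{\mathsf T}],$$
where $\psi_l$ is the integral of $f'$ over the $l$th part. Under I2), $\psi_l$ is a function of Player 2's seed, the earlier signs, and the state up to the end of that part.

Let $b_l=D^{-1}B\eta_l$, and let $\Delta_lw$ be the increment of $w$ over the $l$th part. The density
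$$\Gamma_l=\exp\big(-2b_l^{\mathsf T}\Delta_lw-2|b_l|^2h/k\big)$$
reverses the excitation in the drift on that part. By uniqueness in law and the symmetry of $\eta_l$, we have $E'[\psi_l\eta_l^{\mathsf T}]=-E'[\Gamma_l\psi_l\eta_l^{\mathsf T}]$. Since $E'(1-\Gamma_l)^2\le C/k$, it follows that
$$\|E'[\psi_l\eta_l^{\mathsf T}]\|\le Ck^{-1/2}(E'|\psi_l|^2)^{1/2}.$$
Finally, $\sum_l|\psi_l|^2\le h\mathcal E/k$. Summing over $l$ with the Cauchy–Schwarz inequality proves (24).

Now let $\theta\in\Theta$ have approximating model $\theta_i$. Write the extra term in (23) as $\chi_i+X$, with $X=C_4-\gamma\mathcal E-\chi_i$. By (24),
$$E'X\le C_4-\gamma E'\mathcal E-\lambda r/2+C\beta\lambda k^{-1/2}(1+E'\mathcal E).$$
Choose first $\lambda$ and then $k$ so large that the right side is at most $-1$. The variables $X$ are bounded, so Lemma 6 applies to them as a third noise sequence. Step 4 again gives $J\le g(\theta)+4\delta$ a.s. ∎

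### C. Proof of Theorem 3

By Theorems 1 and 2, Player 1 can hold $EJ$ below $\operatorname{Cav}U_j(\pi)+\delta$ for every $\delta>0$.

Let $\mathcal M$ be the set of disguises with $\operatorname{tr}(D^{\mathsf T}PD)\ge0$, restricted to state disguises when $j=2$. It is compact by Lemma 2. For a probability measure $\mu$ on $\mathcal M$ and $g\in C(\Theta)$, put
$$\Phi(\mu,g)=\int g\,d\pi+\int_{\mathcal M}\Big(\operatorname{tr}(D^{\mathsf T}PD)-\int g\,dp\Big)d\mu.$$
If $\int g\,dp\ge\operatorname{tr}(D^{\mathsf T}PD)$ on $\mathcal M$, then $g\ge V>0$, and so $\int g\,dp\ge U_j(p)$ for all $p$. Adding a constant to $g$ does not change $\Phi$. Therefore $\inf_g\max_\mu\Phi=\operatorname{Cav}U_j(\pi)$.

The function $\Phi$ is continuous and affine in each variable, and $\mu$ ranges over a compact convex set. By the minimax theorem, some $\mu$ has $\inf_g\Phi(\mu,g)=\operatorname{Cav}U_j(\pi)$. This number is finite, which forces
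$$\int p\,d\mu=\pi,\qquad\int\operatorname{tr}(D^{\mathsf T}PD)\,d\mu=\operatorname{Cav}U_j(\pi).$$

Consider the joint law $\mu(d(p,P,F))\,p(d\theta)$. After learning $\theta$, Player 2 draws $(p,P,F)$ from its conditional law and uses the feedback of Lemma 3. Given the triple, $\theta$ has law $p$, and the law of $(x,u)$ does not depend on $\theta$. Against any admissible strategy, $J$ is bounded above by (3), and Lemma 3 gives $EJ\ge\operatorname{Cav}U_j(\pi)$. ∎

### D. Proof of Corollary 1

For (1), Definition 3 and Jensen's inequality give $U_j(p)\le V(\bar\theta)\le g(\bar\theta)\le\int g\,dp$. Conversely, point masses show that a securable constant is at least $\max_\Theta V$. For (2), (6) forces $[A,B]=F$ almost surely, so $p$ is a point mass.

For (3), we use models with the same closed loop, a familiar obstruction in adaptive control [19]. Let $\theta=(A,B,S)$, $P=P_\theta$ and $K=-R^{-1}B^{\mathsf T}P$. Choose a small $W\in\mathbb R^{n\times m}$ with $SW\ne0$ and $W^{\mathsf T}SW\le R$. Let $p$ give equal weights to
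$$\theta_\pm=(A\mp SWK,\ B\pm SW,\ S).$$
With $F=[A+SP,B]$, the form in (6) equals $(u-Kx)^{\mathsf T}(R-W^{\mathsf T}SW)(u-Kx)\ge0$. Hence $U_1(p)=V(\theta)$.

On the other hand, $H^0_{\theta_\pm}(P)=-PSWR^{-1}W^{\mathsf T}SP$ is negative semidefinite and nonzero. By Lemma 1 and Riccati comparison, $P_{\theta_\pm}\le P$ and $P_{\theta_\pm}\ne P$. Thus $\int V\,dp<U_1(p)$, and Theorem 1 applies. ∎

## IV. CONCLUSIONS

Under A1) and A2), we have determined the continuous payoff profiles that an admissible state-observing player can secure against an informed opponent, with and without private excitation. We have also found the value for every prior. This answers the asymmetric-information question of [1] in the case where the maximizer knows the system.

Several problems remain. We have not shown that A2) is necessary for an admissible strategy to exist. Our strategy uses finite nets, and we claim neither computational efficiency nor a convergence rate. It is also open whether a value exists when both players are ignorant and neither sees the other's input.

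## APPENDIX

*Proof of Proposition 1:* (1) The inequality is affine in $\theta$, so it holds on $\operatorname{co}\Theta$. For small $s_0$, the form $q_\theta^{s_0}(y,Ky,f)+2y^{\mathsf T}Pf$ is uniformly negative definite in $(y,f)$, by a Schur complement. The sampled feedback $u=Ky(jh_0)$ satisfies $\int_0^T|u-Ky|^2dt\le\|K\|^2h_0^2\int_0^T|\dot y|^2dt$. For small $h_0$, negative definiteness absorbs this error, and integration gives (5).

(2) We use cyclic switching, in the spirit of [18]. Write $\dot y=Ay+Bu+d$. By compactness, there are gains $K_1,\dots,K_\nu$, a sampling period $h_0$, and a multiple $\tau$ of $h_0$ with the following property. Each pair $(A,B)$ has a *correct* gain whose sampled feedback gives $a_{j+1}\le a_j/4+Cd_j$. Here $a_j=|y(j\tau)|$, and $d_j$ is the $L^2$ norm of $d$ on $[j\tau,(j+1)\tau]$.

Use one gain per period, and move cyclically to the next after each *failure* $a_{j+1}>a_j/2$. Every period satisfies $a_{j+1}\le C(a_j+d_j)$. A failure of the correct gain implies $a_{j+1}\le2Cd_j$. Since the last such failure, or since time zero, fewer than $\nu$ other failures have occurred. Hence $a_j\le C'\sum_{l<j}2^{l-j}d_l$. By causality, $\int_0^T(|y|^2+|u|^2)dt\le C''\int_0^T|d|^2dt$. Thus (5) holds whenever $C''(\|\Lambda\|+s_0)(\|S\|+s_0)\le1$. ∎

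*Proof of Lemma 1:* By Riccati comparison [20], $\Pi(t)$ is nondecreasing in $t$ and $s$, and positive definite for $t>0$. Take $s=s_0$, and let $T$ lie in the interval of existence.

Move $y$ linearly from $0$ to $\lambda a$ during $[0,h_0]$. Then use $v=(S+s_0I)^{1/2}\Pi(T+h_0-t)y$ for a time $T$. Completing squares in (5) gives
$$\lambda^2a^{\mathsf T}\Pi(T)a\le C(1+\lambda^2|a|^2)+c_0(1+h_0+T),$$
with $C$ independent of $T$. Letting $\lambda\to\infty$ gives $\Pi(T)\le CI$. Thus, for every $s\le s_0$, the flow is global and increases to a solution with $0<P_\theta^s\le P_\theta^{s_0}$.

For $s<s_0$, put $X=(P^s_\theta)^{-1}$, $\Delta=X-(P_\theta^{s_0})^{-1}\ge0$ and $\tilde A=A+X(Q+sI)$. Multiplying $H_\theta^s(P_\theta^{s_0})<0$ on both sides by $X-\Delta$ yields
$$\tilde A\Delta+\Delta\tilde A^{\mathsf T}>\Delta(Q+sI)\Delta\ge0.$$
So every eigenvalue of $\tilde A$ has positive real part. By the Riccati equation, the closed-loop matrix is $-X\tilde A^{\mathsf T}X^{-1}$, which is therefore stable. Continuity follows from the implicit function theorem and the uniqueness of the stabilizing solution. ∎

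*Proof of Lemma 2:* We have $P\le P^s_{\bar\theta}\le CI$ and $\operatorname{tr}(D^{\mathsf T}PD)\ge0$. Since $D$ is nonsingular, $P$ is bounded. Also $q_\theta^s(z)\le C|\varphi|^2-|f|^2/C$ uniformly, so (6) bounds $F$. The function (4) is jointly upper semicontinuous and, for fixed $\varphi$, bounded above. By the portmanteau theorem and Lemma 1, both conditions in (6) pass to limits. ∎

*Proof of Lemma 3:* By (6), for $p$-almost every $\theta$, the quantity $q^0_\theta(\varphi,F\varphi)$ is finite on a basis of vectors $\varphi$. Hence the range of $F-[A,B]$ lies in that of $S$. The stated feedback produces the drift $F\varphi$, with running payoff $\varphi^{\mathsf T}N_\theta\varphi=q_\theta^0(\varphi,F\varphi)$. By concavity, the same is true of $\bar\theta$, and $N_{\bar\theta}\ge N_p:=\int N_\theta\,dp$. For a state disguise, these feedbacks use only $x$.

By the growth bound, the solution has finite second moments on bounded intervals. Itô's formula and (6) give
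$$\int_0^T\varphi^{\mathsf T}N_p\varphi\,dt\ge T\operatorname{tr}(D^{\mathsf T}PD)+x_0^{\mathsf T}Px_0-x(T)^{\mathsf T}Px(T)+2\int_0^Tx^{\mathsf T}PD\,dw.\tag{25}$$

We first prove mean-square stability. In the model $\bar\theta$, let Player 2 produce the drift $F\varphi$ until $T$. Let him then use $v=\bar S^{1/2}\Pi(T+T'-t)x$ until $T+T'$, and $v=0$ afterwards. Here $\Pi$ is the flow of Lemma 1 for $s=0$ and $\bar\theta$. By completion of squares, the expected payoff on $[T,T+T']$ is at least $E[x(T)^{\mathsf T}\Pi(T')x(T)]$. Thus (3), (25) and $P\le P_{\bar\theta}$ give
$$\epsilon_0E\int_0^T|\varphi|^2dt\le C_{T'}(1+T)+\|P_{\bar\theta}-\Pi(T')\|\,E|x(T)|^2.$$
By Itô's formula, $E|x(T)|^2\le C(1+T+E\int_0^T|\varphi|^2dt)$, with $C$ independent of $T'$. Fixing $T'$ large, we conclude that $E\int_0^T|\varphi|^2dt=O(T)$.

Consequently, the martingale in (25) is $o(T)$ a.s. By Fatou's lemma, $\Sigma_T=T^{-1}\int_0^T\varphi\varphi^{\mathsf T}dt$ is a.s. bounded along some sequence $T_j\to\infty$. Replace $T_j$ by a minimizer of $|x|$ on $[T_j/2,T_j]$ and pass to a subsequence. Then $x(T_j)$ is bounded and $\Sigma_{T_j}$ has a limit $\Sigma_\infty$. Now $J_\theta\ge\langle N_\theta,\Sigma_\infty\rangle$, while (25) gives $\langle N_p,\Sigma_\infty\rangle\ge\operatorname{tr}(D^{\mathsf T}PD)$. Integration over $\theta$ completes the proof. ∎

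*Proof of Lemma 4:* Put $q_t=(1-t)q^s_{\bar\theta}+tq^s_p$. If (b) fails, every $\mathcal T_{q_t}$ is bounded below. We first derive (11) for each $q_t$. This is the Toeplitz criterion of Ionescu and Weiss [15], and we include the short argument.

Let $\mathcal R_t$ be the $(u,f)$ block of $q_t$. Suppose that $\mathcal R_t\omega=0$ with $\omega\ne0$. Consider the paths in $\mathcal H_0$ with $(u,\dot x)(\tau)=\omega\cos(2\pi j\tau)$ on $[0,1]$ and zero afterwards. Their norms are bounded below, while integration by parts gives $\|\mathcal T_{q_t}z\|=O(1/j)$. Hence $\mathcal R_t$ is nonsingular.

The equations $f=\dot x$ and $q_tz=-(\dot\xi,0,\xi)$ therefore define a linear Hamiltonian system in $(x,\xi)$. An imaginary eigenvalue would give a nonzero periodic or constant solution. Multiply its $x$ and $u$ by a smooth bump stretched over $(0,j)$. The resulting path has norm of order $\sqrt j$ and satisfies $\|\mathcal T_{q_t}z\|=O(j^{-1/2})$, which is impossible.

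So the stable subspace is $n$-dimensional and Lagrangian. A stable solution with $x(0)=0$ lies in the kernel of $\mathcal T_{q_t}$, and hence vanishes. The stable subspace is therefore a graph $\xi=P_tx$ with $P_t$ symmetric. On it, $z=(x,K_tx,G_tx)$ with $G_t$ stable. The gradient of $q_t(z)+2x^{\mathsf T}P_tf$ vanishes at these vectors, which proves (11) for $q_t$.

These matrices are smooth in $t$, and $P_0=P^s_{\bar\theta}$. Differentiate (11) in $t$ and evaluate at $z=(x,K_tx,G_tx)$. This gives
$$2x^{\mathsf T}\dot P_tG_tx=(q^s_{\bar\theta}-q_p^s)(z)\ge0.$$
Since $G_t$ is stable, $\dot P_t\le0$. Hence $P_1\le P^s_{\bar\theta}$.

The inertia of $\mathcal R_t$ is constant, with $m$ positive and $n$ negative eigenvalues, as at $t=0$. Its $f$ block is negative definite, so its Schur complement in $u$ is positive definite. Let $f=F\varphi$ maximize (11) over $f$ at $t=1$. The maximum is a nonnegative form in $u-K_1x$, so $(p,P_1,F)$ is an $s$-disguise. ∎

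*Proof of Lemma 5:* (1) Put $G_0=(\int fx^{\mathsf T}dt)\Sigma^{-1}$. By a Schur complement,
$$\int zz^{\mathsf T}dt+\sqrt N[I;K;0][I;K;0]^{\mathsf T}=Z(G_0)+\operatorname{diag}(0,0,\Omega)$$
with $\Omega\ge0$. Hence $\int q(z)dt\le\langle q,Z(G_0)\rangle+C\sqrt N$. Young's inequality gives
$$\langle q,Z(G_0)\rangle\le\langle q,Z_1\rangle+\epsilon\operatorname{tr}Z_1+C\|(\hat G-G_0)\Sigma^{1/2}\|^2.$$
The last squared norm equals $\|D\Xi\Sigma^{-1/2}\|^2\le\|D\Xi\|^2/\sqrt N$.

(2) Take the interval to be $[0,h]$, with $w(0)=0$, and use $L^2(0,h)$ norms. Let $\bar f$ be the mean of $f$. Put $y(t)=\int_0^t(f-\bar f)dt'$ and $\zeta=(y,0,\dot y)$. Then $z=\hat z+\zeta+\nu$, where
$$\nu=\Big(D\big(w(t)-\tfrac thw(h)\big),\ 0,\ -\tfrac1hDw(h)\Big).$$
We have $\|y\|\le h\|\dot y\|$. The function $\dot y$ has mean zero, and $\hat z$ differs from its mean by at most $h\|\hat z\|$ in norm. Hence, for $h\le1$,
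$$\int q(\hat z+\zeta)dt\le\int q(\hat z)dt-\|\dot y\|^2/b+Ch\big(\|\hat z\|^2+\|\dot y\|^2\big),$$
with $C=C(b)$. For any $\gamma>0$, adding $\nu$ increases the integral by at most $\gamma(\|\hat z\|^2+\|\dot y\|^2)+C_\gamma\|\nu\|^2$. Choose $\gamma$ and $h$ with $\gamma+Ch\le\min(\epsilon,1/b)$, and note that $\|\nu\|^2\le C(h,D)\omega^2$. ∎

*Proof of Lemma 6:* We have $\sum_{j\le k}X_j\le W_k-k$, where $W$ is the martingale of centered increments. Burkholder's inequality gives $E\max_{k\le2^{j+1}}|W_k|^4\le C4^j$. Since $(y-t)^+\le y^4/t^3$ for $t>0$,
$$E\sup_k(W_k-k)^+\le\sum_{j\ge0}C4^j/8^j<\infty.\qquad∎$$
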